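\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\dom}{dom}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{A short proof of the boundedness criterion \\ for scaling problems on group orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Hirai's theorem on the sum of a Kempf-Ness function and a Busemann function: the sum is bounded below if and only if its recession function is nonnegative, if and only if its gradient can be made arbitrarily small. On each flat through the identity, the sum is a nonnegative combination of log-sum-exp functions. Keeping one term of each gives a lower bound that persists on nearby flats, and compactness finishes the proof. Rational and irrational targets are treated alike. The Hilbert-Mumford criterion, highest weight theory, rational polytopes, buildings, and gradient flows are not used.
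\end{abstract}

Keywords: Hadamard manifold, recession function, Busemann function, Kempf-Ness function, Hilbert-Mumford criterion, operator scaling

\section{Introduction}
A {\em Hadamard manifold} is a complete simply connected Riemannian manifold of nonpositive curvature. Operator scaling and its generalizations amount to minimizing geodesically convex functions on such manifolds~\cite{BFGOWW,Franks}, and the first question about an instance is whether the infimum is finite.

Hirai~\cite{Hirai} answered this question in the language of convex analysis. Let $f_v$ be the Kempf-Ness function of a nonzero vector $v$ in a rational representation of a connected complex reductive group $G$. It is a convex function on the symmetric space $M = G/K$. A target is a point $p$ of the cone $CM^{\infty}$ over the boundary at infinity, and its Busemann function $b_p$ takes the place of a linear function. The main theorem of that paper \cite[Theorem 3.15]{Hirai} says that, for every $p$, the following are equivalent:
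\begin{itemize}
\item[(a)] $\inf_{x \in M} \|\nabla (f_v + b_p)(x)\|_x = 0$.
\item[(b)] $\inf_{x \in M} (f_v + b_p)(x) > -\infty$.
\item[(c)] $p \in B(f_v^{\infty})$.
\end{itemize}
Here $B(f_v^{\infty})$ is the set cut out by the recession function $f_v^{\infty}$; definitions are given below. The equivalence of (a) and (c) holds for all smooth convex functions on Hadamard manifolds \cite[Theorem 2.24]{Hirai}.

In \cite{Hirai}, the implication (c) $\Rightarrow$ (a) comes from a gradient flow argument of Kapovich, Leeb, and Millson~\cite{KLM}, which was later refined by Hirai and Sakabe~\cite{HiraiSakabe}. The implication (c) $\Rightarrow$ (b) takes three stages. The case $p=0$ is deduced from the Hilbert-Mumford criterion. A rational $p$ is reduced to $p=0$ by a highest weight representation and a tensor power. A general $p$ is reduced to rational ones by showing that, on each Weyl chamber of the building $CM^{\infty}$, the set $B(f_v^{\infty})$ is a rational polytope and the conjugate of $f_v$ is convex. Another available route is to regard $f_v+b_p$ as a Kempf-Ness function for the product of a projective space and a flag manifold, and to apply stability theory for K\"ahler manifolds~\cite{GRS,ParadanRessayre}. As developed by Georgoulas, Robbin, and Salamon~\cite{GRS}, that theory rests on the gradient flow of the squared moment map and the \L{}ojasiewicz inequality.

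The goal of this paper is a direct proof. Its idea is visible in the Euclidean case. For linear forms $\omega_i$ and coefficients $a_i \geq 0$, not all zero, the function $\phi(H) = \log \sum_i a_i e^{\omega_i(H)}$ is convex by H\"older's inequality, and
\begin{equation}\label{eqn:lse}
\phi^{\infty}(H) := \lim_{t \to \infty} \phi(tH)/t = \max \{ \omega_i(H) \mid a_i > 0\}.
\end{equation}
Keeping only the term that attains this maximum, we get $\phi \geq \phi^{\infty} + \log \delta$ for any $\delta > 0$ below all positive $a_i$. The same right-hand side remains a lower bound when the coefficients are slightly perturbed, since positive coefficients stay above $\delta$ and new terms only increase the sum. Now $M$ is covered by a compact family of flats, and on each of them $f_v + b_p$ is a nonnegative combination of such functions. So finitely many bounds of this kind suffice.

The closest precedent is Richardson's proof of the Hilbert-Mumford theorem, published by Birkes~\cite{Birkes}, from which we take the idea of passing from tori to $G$ by a finite cover of $K$. See also \cite[Section 3.4.2]{Wallach}, and B\"ohm and Lafuente~\cite{BohmLafuente} for non-rational linear actions. The arguments of \cite{Birkes,BohmLafuente} concern orbit closures in one representation, and use torus-invariant functions that separate closed invariant sets. Our observation is that the one-term bound is enough for boundedness, and that such bounds can be added with arbitrary nonnegative real weights. It therefore applies to $f_v + b_p$ itself and replaces all three stages above.

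The paper is organized as follows. In Section~\ref{sec:Hadamard}, we prove the equivalence of (a) and (c) on any Hadamard manifold without a flow, and compute Busemann functions on positive definite matrices. The statements of that section are known, and we prove them so that no result of \cite{Hirai} or \cite{KLM} is assumed. In Section~\ref{sec:scaling}, we establish the lower bound (Proposition~\ref{prop:key}) and the theorem (Theorem~\ref{thm:main}). Only textbook facts on Hadamard manifolds and matrix groups are quoted.

\section{Convex analysis on Hadamard manifolds}\label{sec:Hadamard}

\subsection{Recession functions and gradients}
We first fix terminology; see \cite{BH,Eberlein} for background. Let $M$ be a Hadamard manifold with distance $d$ and base point $x_0$. Closed balls of $M$ are compact, and $d(x_0,\cdot)$ is {\em convex}, that is, convex along every geodesic. We identify the cone $CM^{\infty}$ with the tangent space at $x_0$, where $p$ stands for the ray $\gamma_p(t) := \exp_{x_0} tp$. The {\em boundary} $M^{\infty}$ is then the unit sphere. Every $x \in M$ is of the form $\gamma_{p}(1)$ with $\|p\| = d(x_0,x)$.

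For $\xi,\eta \in M^{\infty}$ and $s,t>0$, define $\theta(s,t) \in [0,\pi]$ by
\begin{equation}\label{eqn:cosine}
d(\gamma_{\xi}(s),\gamma_{\eta}(t))^2 = s^2 + t^2 - 2st \cos \theta(s,t).
\end{equation}
The limit $\angle(\xi,\eta) := \lim_{s,t \to \infty} \theta(s,t)$ exists and is the {\em angle} of $\xi$ and $\eta$ \cite[II.9.8]{BH}. For $r,r' \geq 0$, let
\[
\langle r\xi, r'\eta \rangle_{\infty} := rr' \cos \angle(\xi,\eta), \qquad
b_{r\xi}(x) := r \lim_{s \to \infty} \bigl( d(x,\gamma_{\xi}(s)) - s \bigr).
\]
The {\em Busemann functions} $b_p$ are convex \cite[II.8.22]{BH} and continuously differentiable \cite[1.10.2]{Eberlein}. For a convex function $f: M \to \RR$, the {\em recession function} $f^{\infty}: CM^{\infty} \to \RR \cup \{\infty\}$ and the set $B(f^{\infty})$ are
\begin{align*}
f^{\infty}(q) &:= \lim_{t \to \infty} f(\gamma_q(t))/t, \\
B(f^{\infty}) &:= \{ p \in CM^{\infty} \mid \langle \eta, p \rangle_{\infty} \leq f^{\infty}(\eta) \ (\eta \in M^{\infty}) \}.
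\end{align*}
Clearly $f^{\infty}$ is positively homogeneous, and additive in $f$. The slope formula for Busemann functions (see \cite{KLM}) turns membership in $B(f^{\infty})$ into a sign condition.

\begin{Lem}\label{lem:B}
$p \in B(f^{\infty})$ if and only if $(f+b_p)^{\infty} \geq 0$.
\end{Lem}
\begin{proof}
It suffices to show $b_{\xi}^{\infty}(\eta) = -\cos \angle(\xi,\eta)$ for $\xi,\eta \in M^{\infty}$. Fix $t > 0$ and write $D := d(\gamma_{\xi}(s),\gamma_{\eta}(t))$. By (\ref{eqn:cosine}),
\[
t \cos \theta(s,t) = (s-D)\,\frac{s+D}{2s} + \frac{t^2}{2s} \ \longrightarrow\ - b_{\xi}(\gamma_{\eta}(t)) \quad (s \to \infty).
\]
Divide by $t$ and let $t \to \infty$.
\end{proof}

For the next theorem, we use Ekeland's device~\cite{Ekeland} of adding a small multiple of the distance, together with the standard argument that positive slopes at infinity force a minimizer (cf.\ \cite[Lemma 3.2]{KLM}).

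\begin{Thm}[{\cite[Lemma 3.4]{KLM}, \cite[Theorem 2.24]{Hirai}}]\label{thm:gradient}
Let $f: M \to \RR$ be a differentiable convex function and let $p \in CM^{\infty}$. Then $\inf_{x \in M} \|\nabla (f+b_p)(x)\|_x = 0$ if and only if $p \in B(f^{\infty})$.
\end{Thm}
\begin{proof}
Let $h := f+b_p$. By Lemma~\ref{lem:B}, the second condition means $h^{\infty} \geq 0$.

Convexity along the geodesic from $x$ to $y$ gives $h(y) \geq h(x) - \|\nabla h(x)\|_x \, d(x,y)$. Put $y = \gamma_{\eta}(t)$ with $\eta \in M^{\infty}$, divide by $t$, and let $t \to \infty$. We obtain $h^{\infty}(\eta) \geq -\|\nabla h(x)\|_x$ for every $x$, which proves the only-if part.

Conversely, suppose $h^{\infty} \geq 0$. For $\epsilon > 0$, let $h_{\epsilon} := h + \epsilon\, d(x_0,\cdot)$. The set $S := \{ x \mid h_{\epsilon}(x) \leq h(x_0)\}$ is closed and convex, and contains $x_0$. If $S$ is unbounded, it contains points $\gamma_{\eta_m}(t_m)$ with $t_m \to \infty$ and unit vectors $\eta_m \to \eta$. Then it contains the whole ray $\gamma_{\eta}$, so that $h^{\infty}(\eta) \leq -\epsilon$, a contradiction. Hence $S$ is compact, and $h_{\epsilon}$ has a global minimizer $x$. By the triangle inequality, $h(y) \geq h(x) - \epsilon\, d(x,y)$ for all $y$. Thus $\|\nabla h(x)\|_x \leq \epsilon$.
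\end{proof}

\subsection{Busemann functions on $P_n$}
Let $P_n$ be the Hadamard manifold of positive definite Hermitian $n \times n$ matrices, with metric $\trace x^{-1}Hx^{-1}H'$ at $x$ and base point $I$. A point $p \in CP_n^{\infty}$ is a Hermitian matrix, and $\gamma_p(t) = e^{tp}$. The distance $d(x,y)$ is the Euclidean norm of the vector of logarithms of the eigenvalues of $y^{1/2}x^{-1}y^{1/2}$.

The following formula is equivalent to the one by principal minors in \cite[Lemma 2.32]{Hirai}; see also \cite[II.10.69]{BH}, and \cite{SolanTamam} for other symmetric spaces. The exterior powers $\wedge^j \CC^n$ carry their standard inner products.

\begin{Lem}\label{lem:Busemann}
Let $p$ have eigenvalues $\lambda_1 \geq \cdots \geq \lambda_n$ with orthonormal eigenvectors $u_1,\ldots,u_n$. Put $\lambda_{n+1} := 0$ and $w_j := u_1 \wedge \cdots \wedge u_j$. Then
\begin{equation}\label{eqn:Busemann}
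b_p(x) = \sum_{j=1}^n (\lambda_j - \lambda_{j+1}) \log \langle w_j, (\wedge^j x^{-1}) w_j \rangle \quad (x \in P_n).
\end{equation}
\end{Lem}
\begin{proof}
By homogeneity we may assume $\|\lambda\|_2 = 1$. Write the $i$-th largest eigenvalue of $y_t := e^{tp/2} x^{-1} e^{tp/2}$ as $e^{t\lambda_i + r_i(t)}$. Choose $a$ with $e^{-a} I \preceq x^{-1} \preceq e^{a} I$. Then $e^{-a}e^{tp} \preceq y_t \preceq e^{a}e^{tp}$, so $|r_i(t)| \leq a$ by monotonicity of eigenvalues. Therefore
\[
d(x,e^{tp}) - t = \|t\lambda + r(t)\|_2 - t = \sum_{i=1}^n \lambda_i r_i(t) + O(1/t).
\]
The last sum equals $\sum_j (\lambda_j - \lambda_{j+1}) R_j(t)$, where $R_j := r_1 + \cdots + r_j$. The product of the $j$ largest eigenvalues of $y_t$ is the operator norm of $\wedge^j y_t$. Hence
\[
R_j(t) = \log \| Q_t (\wedge^j x^{-1}) Q_t \|_{\rm op}, \qquad Q_t := e^{-t(\lambda_1 + \cdots + \lambda_j)/2}\, (\wedge^j e^{tp/2}).
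\]
Only indices with $j = n$ or $\lambda_j > \lambda_{j+1}$ contribute. For these, $\{1,\ldots,j\}$ is the unique $j$-subset $J$ maximizing $\sum_{i \in J} \lambda_i$, so $Q_t$ converges to the orthogonal projection onto $\CC w_j$. Thus $R_j(t) \to \log \langle w_j, (\wedge^j x^{-1}) w_j \rangle$.
\end{proof}

\section{Scaling problems}\label{sec:scaling}

\subsection{Weighted Kempf-Ness functions}
We work in the setting of \cite{BFGOWW} and \cite[Section 3.2]{Hirai}. Let $G \subseteq GL(n,\CC)$ be a connected algebraic subgroup that is closed under the conjugate transpose $g \mapsto g^{\dagger}$. Let $K := G \cap U(n)$, a compact group with Lie algebra $\mathfrak{u}$, and let $\fp := \sqrt{-1}\,\mathfrak{u}$. Fix a maximal commutative subspace $\fa$ of $\fp$. We need two standard facts.
\begin{itemize}
\item[(F1)] $G = Ke^{\fp}$, and $M := G \cap P_n = e^{\fp}$ is a totally geodesic submanifold of $P_n$. It is a Hadamard manifold with the distance of $P_n$, and its geodesics are $t \mapsto g e^{tH} g^{\dagger}$ for $g \in G$, $H \in \fp$. See \cite[Proposition 1.143]{Knapp} and \cite[II.10.58--59]{BH}, viewing $\CC^n$ as $\RR^{2n}$.
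\item[(F2)] Every element of $\fp$ is $kHk^{\dagger}$ for some $k \in K$, $H \in \fa$. See \cite[Theorem 4.34]{Knapp}.
\end{itemize}
We take $I$ as the base point, so that $CM^{\infty} = \fp$.

Let $\pi: G \to GL(N,\CC)$ be a rational representation, where $\CC^N$ has a $K$-invariant inner product. The {\em Kempf-Ness function} of a nonzero $v \in \CC^N$ is
\[
f_v(x) := \log \langle v, \pi(x) v \rangle \quad (x \in M).
\]

Call a smooth representation $\rho$ of $G$ on a finite-dimensional Hermitian space {\em self-adjoint} if $\rho(g^{\dagger}) = \rho(g)^{\dagger}$ for all $g$. It need not be rational or holomorphic. By a {\em weighted Kempf-Ness function} we mean a finite sum
\begin{equation}\label{eqn:weighted}
h(x) = \sum_{j} c_j \log \langle v_j, \rho_j(x) v_j \rangle \quad (x \in M)
\end{equation}
with real weights $c_j \geq 0$, self-adjoint representations $\rho_j$, and nonzero vectors $v_j$.

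\begin{Lem}\label{lem:weighted}
For every $p \in CM^{\infty}$, the function $f_v + b_p$ is a weighted Kempf-Ness function.
\end{Lem}
\begin{proof}
The derivative of $\pi$ is complex linear and sends $\mathfrak{u}$ to skew-Hermitian operators. So $\pi$ is unitary on $K$ and Hermitian on $e^{\fp}$, and it is self-adjoint by $G = Ke^{\fp}$.

By (F1), $b_p$ is the restriction of (\ref{eqn:Busemann}) to $M$. For $j < n$, the $j$-th term has weight $\lambda_j - \lambda_{j+1} \geq 0$ and self-adjoint representation $g \mapsto \wedge^j (g^{\dagger})^{-1}$. The last term $-\lambda_n \log \det x$ is obtained from weight $1$ and the one-dimensional representation $g \mapsto |\det g|^{-\lambda_n}$.
\end{proof}

We next write a function $h$ of the form (\ref{eqn:weighted}) in coordinates. For each $j$, the operators $d\rho_j(H)$ $(H \in \fa)$ are Hermitian and commute. So there are an orthonormal basis $(z_{ji})_i$ and real linear forms $\omega_{ji}$ on $\fa$ with $\rho_j(e^H) z_{ji} = e^{\omega_{ji}(H)} z_{ji}$. Put $a_{ji}(g) := |\langle z_{ji}, \rho_j(g^{\dagger}) v_j \rangle|^2$. These coefficients are continuous in $g$ and satisfy $\sum_i a_{ji}(g) > 0$, and we have
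\begin{equation}\label{eqn:flat}
h(g e^H g^{\dagger}) = \sum_j c_j \log \sum_i a_{ji}(g)\, e^{\omega_{ji}(H)} \quad (g \in G,\ H \in \fa).
\end{equation}
By (F1) and (F2), every geodesic is $t \mapsto g e^{tH} g^{\dagger}$ with $H \in \fa$. Hence the smooth function $h$ is convex. Moreover, (\ref{eqn:lse}) gives
\begin{equation}\label{eqn:slope}
h^{\infty}(kHk^{\dagger}) = \sum_j c_j \max \{ \omega_{ji}(H) \mid i: a_{ji}(k) > 0 \} \quad (k \in K,\ H \in \fa).
\end{equation}

\subsection{Optimization on group orbits}
The key step compares the values of $h$ on one flat with its slopes on a nearby flat.

\begin{Prop}\label{prop:key}
A weighted Kempf-Ness function $h$ with $h^{\infty} \geq 0$ is bounded below.
\end{Prop}
\begin{proof}
Fix $k_0 \in K$, and choose $\delta > 0$ smaller than all positive $a_{ji}(k_0)$. Then
\[
U(k_0) := \{ k \in K \mid a_{ji}(k) > \delta \mbox{ for all $j,i$ with } a_{ji}(k_0) > 0 \}
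\]
is an open neighborhood of $k_0$. Let $k \in U(k_0)$ and $H \in \fa$. In each inner sum of (\ref{eqn:flat}) for $g = k$, keep only one index $i$, namely one that attains the maximum in (\ref{eqn:slope}) for $k_0$. Its coefficient $a_{ji}(k)$ exceeds $\delta$. Since $c_j \geq 0$, we obtain
\[
h(k e^H k^{\dagger}) \ \geq\ h^{\infty}(k_0 H k_0^{\dagger}) + \sum_j c_j \log \delta \ \geq\ \sum_j c_j \log \delta.
\]
The last quantity depends only on $k_0$. Finitely many sets $U(k_0)$ cover the compact group $K$, and every point of $M$ is $k e^H k^{\dagger}$ for some $k \in K$, $H \in \fa$ by (F2). Hence $h$ is bounded below.
\end{proof}

We arrive at Hirai's theorem.

\begin{Thm}[{\cite[Theorem 3.15]{Hirai}}]\label{thm:main}
Let $G,\pi,v$ be as above, and let $p$ be any point of $CM^{\infty}$. Then (a), (b), and (c) below are equivalent:
\begin{itemize}
\item[(a)] $\inf_{x \in M} \|\nabla (f_v + b_p)(x)\|_x = 0$.
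\item[(b)] $\inf_{x \in M} (f_v + b_p)(x) > -\infty$.
\item[(c)] $p \in B(f_v^{\infty})$.
\end{itemize}
In particular, the conjugate $f_v^*(p) := -\inf_{x \in M} (f_v+b_p)(x)$ satisfies $\dom f_v^* = B(f_v^{\infty})$.
\end{Thm}
\begin{proof}
By Lemma~\ref{lem:weighted}, both $f_v$ and $h := f_v + b_p$ are weighted Kempf-Ness functions, and so are smooth and convex. Theorem~\ref{thm:gradient} gives (a) $\Leftrightarrow$ (c). By Lemma~\ref{lem:B}, (c) means $h^{\infty} \geq 0$. This follows from (b) by the definition of $h^{\infty}$, and implies (b) by Proposition~\ref{prop:key}.
\end{proof}

\begin{Rem}
\begin{itemize}
\item[(1)] The form of the Hilbert-Mumford criterion that \cite{Hirai} takes as an input is now a consequence. If $\inf_{g \in G} \|\pi(g)v\| = 0$, then $f_v$ is unbounded below, since $f_v(g^{\dagger}g) = \log \|\pi(g)v\|^2$. Proposition~\ref{prop:key} yields $H \in \fp$ with $f_v^{\infty}(H) < 0$, and then $\pi(e^{tH})v \to 0$ as $t \to \infty$.
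\item[(2)] The proof of Theorem~\ref{thm:main} works verbatim with any weighted Kempf-Ness function in place of $f_v$. One example is a finite sum of Busemann functions on $M$ with nonnegative real weights, as studied in \cite{KLM}. Another is the objective $f_A(x,y) = n \log \sum_l \trace x A_l y A_l^{\dagger}$ of operator scaling with specified marginals~\cite{Franks}, for a nonzero tuple $A = (A_l)_l$. Here $G = GL(n,\CC) \times GL(n,\CC)$ and $\rho(g_1,g_2)A = (g_1 A_l g_2^{\dagger})_l$. So we also recover $\dom f_A^* = B(f_A^{\infty})$ \cite[Proposition 3.4]{Hirai}.
\end{itemize}
\end{Rem}

\end{document}
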